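# Sharp Conditions on the Number of Neighbors for Strong Uniform Consistency on the Whole Line in Left-truncated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For complete data, the nearest neighbor estimator of a uniformly continuous density $f$ converges uniformly on the line, almost surely, when $k(n)/n\to0$ and $k(n)/\log n\to\infty$. For nondecreasing sequences of this kind and compactly supported unimodal kernels, we determine what more is needed when the estimator carries Lynden-Bell weights. Under Woodroofe's condition $\int dF/G<\infty$, it is strongly uniformly consistent for all uniformly continuous densities and all continuous truncation laws if and only if $k(n)$ is at least of order $\sqrt n$. For Hölder densities of order $s\le1$, the threshold is $(\log n)^{1/s}$. We find both thresholds for every moment of $1/G$. Without a moment condition, for each $f$ and each $k(n)$, some infinitely differentiable truncation law makes the estimator almost surely unbounded. When $f$ is nondecreasing near its left endpoint and $k(n)$ grows like a power of $n$, a series test decides between consistency and unboundedness. A small change of the weights restores consistency without any moment condition.

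**Keywords:** Left-truncation; Lower bound; Lynden-Bell estimator; Nearest neighbor; Strong uniform consistency.

## Introduction

Let a lifetime $Y$ and a truncation variable $T$ be independent, with continuous distribution functions (d.f.) $F$ and $G$, and let $Y$ have density $f$. Under random left-truncation a pair is recorded only when $Y\ge T$, an event of probability $\beta=\int G\,dF>0$. The recorded pairs $(Y_1,T_1),(Y_2,T_2),\dots$ are independent and identically distributed, and all probabilities below refer to this sequence. We use one letter for a d.f. and its measure, write $a_W,b_W$ for the possibly infinite endpoints of the support of a d.f. $W$, and put $\bar W=1-W$. The law of $Y_1$ and the probability of being at risk at $y$ are

$$F^*(A)=\beta^{-1}\int_A G\,dF,\qquad C(y)=P(T_1\le y\le Y_1)=\beta^{-1}G(y)\bar F(y).\tag{1}$$

Let $F_n^*$ and $C_n$ be their empirical versions. The estimator $F_n$ of Lynden-Bell [8] and its jump $w_{ni}$ at $Y_i$ are given by

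$$\bar F_n(y)=\prod_{i\le n:\,Y_i\le y}\Big(1-\frac1{nC_n(Y_i)}\Big),\qquad w_{ni}=\frac{\bar F_n(Y_i-)}{nC_n(Y_i)}.\tag{2}$$

Identification of $F$ requires $a_G\le a_F$. The root-$n$ theory of Woodroofe [13] uses the case $p=1$ of the condition

$$\int G^{-p}\,dF<\infty.\tag{$W_p$}$$

Stute [12] gave almost sure representations of $F_n$, and Chen, Chao and Lo [1] showed that its strong uniform consistency needs no condition of this type.

Nearest neighbor density estimation goes back to Loftsgaarden and Quesenberry [7]. Devroye and Wagner [2] proved strong uniform consistency on the whole space for every uniformly continuous density, provided that $k(n)/n\to0$ and $k(n)/\log n\to\infty$. Moore and Yackel [10] treated general kernels. Finer uniform results for complete data are due to Ouadah [11] and Zhao and Lai [15]. Mielniczuk [9] considered censored data.

For truncated data, Zamini, Fakoor and Sarmad [14] introduced

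$$f_n(y)=\frac1{R_n(y)}\sum_{i=1}^n w_{ni}\,K\Big(\frac{y-Y_i}{R_n(y)}\Big),\tag{3}$$

where $R_n(y)$ is the distance from $y$ to the $k(n)$th nearest of $Y_1,\dots,Y_n$. Their Theorem 2 gives strong uniform consistency under the growth conditions of [2]. It assumes $a_G<a_F$, which keeps $1/G$ bounded, and it covers compact intervals inside the support. Estimators with a fixed bandwidth were studied by Zhou [16], among others. The recent uniform rates of El Alem, Guessoum and Tatachak [4] also concern interior intervals.

We ask how far Theorem 2 of [14] extends when both restrictions are removed. Put

$$\Delta_n=\sup_{y\in\mathbb R}|f_n(y)-f(y)|,$$

and say that $f_n$ *explodes* if $\limsup_n\sup_y f_n(y)=\infty$ a.s. Under the assumptions listed below, the following table gives the exact additional requirement for $\Delta_n\to0$ a.s. throughout each class. When it fails, $f_n$ explodes for some member of the class.

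| Class of pairs $(f,G)$ | Additional requirement |
|---|---|
| $a_G<a_F$ | none |
| $(W_1)$, and $f$ or $G$ Lipschitz | none |
| $(W_1)$, and $f$ Hölder of order $s<1$ | $\liminf k(n)/(\log n)^{1/s}>0$ |
| $(W_1)$ | $\liminf k(n)/\sqrt n>0$ |
| no moment condition | no sequence suffices |

We know of no earlier lower bounds of this kind for (3). Polynomial lower limits on the bandwidth are familiar as sufficient conditions in regression with unbounded responses; see Einmahl and Mason [3]. The closest work in method is that of Giné, Koltchinskii and Zinn [5], who proved zero–infinity laws for weighted kernel estimators with a deterministic bandwidth. As in their work, a single large term causes divergence, and upper bounds come from conditioning on one sample point. Their regularity conditions restrict how much the weight can change across a window. Here the window adapts to the data, and the thresholds are determined by windows across which $G$ changes by a large factor.

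### Assumptions

**A1:** $f$ is uniformly continuous on $\mathbb R$.

**A2:** $G$ is continuous and $a_G\le a_F$, so that $G(y)>0$ for $y>a_F$.

**A3:** $K$ is a bounded probability density vanishing outside $[-1,1]$, and $K(cu)\ge K(u)$ for all $u$ and $0\le c\le1$.

**A4:** $k(n)$ is a nondecreasing sequence of positive integers, $k(n)/n\to0$ and $k(n)/\log n\to\infty$.

A3 and A4 are the conditions on $K$ and $k(n)$ in Theorem 2 of [14]. The next section states the results, and the one after it applies them to particular models. The Appendix contains the proofs.

## Results

### 1.1. Thresholds under a moment condition

In two cases the classical number of neighbors is enough.

**Proposition 1.** *Assume A1–A4. Then $\Delta_n\to0$ a.s. if either (i) $a_G<a_F$, or (ii) $G$ is Lipschitz and $(W_1)$ holds.*

A moment condition alone requires polynomially many neighbors.

**Theorem 1.** *Assume A3–A4 and let $p>0$.*

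*(i) If $\liminf k(n)/n^{1/(1+p)}>0$, then $\Delta_n\to0$ a.s. for every pair $(f,G)$ satisfying A1, A2 and $(W_p)$.*

*(ii) Otherwise there is such a pair, with $f$ compactly supported, for which $f_n$ explodes.*

Smoothness of $f$ lowers the threshold. We use it only through the condition that, for some $s>0$ and $L_0<\infty$,

$$f(y)\le L_0F(y)^{s/(1+s)}\quad\text{for all }y.\tag{4}$$

**Theorem 2.** *Assume A3–A4, let $p,s>0$, and put $\theta=\dfrac{1+s}{ps}-1$.*

*(i) If $\liminf k(n)/(\log n)^{\theta}>0$, then $\Delta_n\to0$ a.s. for every pair $(f,G)$ satisfying A1, A2, $(W_p)$ and (4).*

*(ii) Otherwise, let $f$ be any density satisfying A1 with $a_F>-\infty$ and $f(y)\asymp(y-a_F)^s$ as $y\downarrow a_F$. Then there is a $G$ satisfying A2 and $(W_p)$ for which $f_n$ explodes.*

**Remark 1.** The densities in (ii) satisfy (4). So does every density that is Hölder of order $s\le1$ on $\mathbb R$, since it is at least $f(y)/2$ on an interval of length $cf(y)^{1/s}$ ending at $y$. The Weibull density with shape $1+s$ is of both kinds, so the threshold is exact for each of these Hölder classes. For $p=1$ we have $\theta=1/s$. For Lipschitz densities $\theta=2/p-1$, so Woodroofe's exponent $p=1$ is the smallest for which A4 alone suffices.

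### 1.2. Failure without a moment condition

**Theorem 3.** *For every $f$, $K$ and $k(n)$ satisfying A1, A3 and A4, there is a d.f. $G\in C^\infty(\mathbb R)$, with bounded derivatives of all orders, $a_G=a_F$ and $b_G<b_F$, for which $f_n$ explodes.*

**Remark 2.** Under A1–A4, $f_n$ always converges uniformly on $[a,\infty)$, a.s., for each $a>a_F$ (Lemma 3). Hence, when $f_n$ explodes, points that nearly maximize it tend to $a_F$ along a subsequence. The unrestricted mode estimator is then not strongly consistent either.

### 1.3. A test for a given pair of distributions

Define the one-sided population neighbor distance

$$\rho(y,t)=\inf\{r>0:F^*([y,y+r])\ge t\},\qquad \inf\emptyset=\infty,\tag{5}$$

and put $V_n(y)=nG(y)\rho(y,k(n)/n)$. Up to the factor $\beta$, this is the ratio of the neighbor distance at $y$ to the approximate weight $\beta/(nG(y))$ of an observation there.

**Theorem 4.** *Assume A1–A4. Let $f$ be nondecreasing on $(-\infty,a_0]$ for some $a_0>a_F$, and let $k(n)\asymp n^\gamma$ with $0<\gamma<1$. If*

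$$\sum_n P\{V_n(Y_1)\le1\}<\infty,\tag{6}$$

*then $\Delta_n\to0$ a.s. If the series diverges, then $f_n$ explodes.*

### 1.4. A modified estimator

The preceding failures are caused by unequal weights within a window. Give every neighbor the smallest of these weights:

$$f_n^-(y)=\frac{\min\{w_{ni}:|Y_i-y|\le R_n(y)\}}{R_n(y)}\sum_{i=1}^nK\Big(\frac{y-Y_i}{R_n(y)}\Big).\tag{7}$$

**Theorem 5.** *Under A1–A4, $\sup_{y\in\mathbb R}|f_n^-(y)-f(y)|\to0$ a.s.*

## Application

We first apply the results to lifetime distributions used in [14], and then give an example in closed form. A3 and A4 are assumed throughout.

### 1. Weibull lifetimes and their mixtures

The simulations in [14] include a shifted Weibull density with shape $2$ and a mixture of shifted Weibull densities with shapes $1.4$ and $5$. The truncation used there has $a_G<a_F$, so Proposition 1 gives consistency on the whole line for both.

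The two densities behave differently if only A2 and $(W_1)$ are known about $G$. The first is Lipschitz and needs nothing beyond A4. The mixture has $s=2/5$. By Theorem 2, it is estimated strongly uniformly consistently for all such $G$ exactly when $\liminf k(n)/(\log n)^{5/2}>0$.

### 2. An example in closed form

**Corollary 1.** *Let $s,\kappa>0$ and $k(n)\asymp n^\gamma$ with $0<\gamma<1$. For $y>0$, let*

$$f(y)=(1+s)y^s\exp(-y^{1+s}),\qquad G(y)=\exp\{1-\exp(y^{-\kappa})\}.$$

*Then $\Delta_n\to0$ a.s. if $\kappa<s$, and $f_n$ explodes if $\kappa\ge s$.*

Thus, for the Weibull density with shape $2$, the single law $G(y)=\exp(1-e^{1/y})$ defeats every exponent $\gamma\in(0,1)$, including the usual choice $4/5$.

## Conclusion

Under A1–A4, the uniform consistency theorem of [14] extends to the whole line when $a_G<a_F$. When the two left endpoints may coincide, the exact thresholds under $(W_p)$ are $n^{1/(1+p)}$ in general and $(\log n)^\theta$ under (4). With no moment condition, no sequence works for all $G$, even for one fixed density. These lower bounds concern almost sure convergence of the estimator (3), and the modification (7) avoids all of them.

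## Appendix

The letters $c$ and $L$ denote positive finite constants that may change at each occurrence. They do not depend on $n$, $y$ or the summation indices. Write $k_j=k(2^j)$, and call $I_n(y)=[y-R_n(y),y+R_n(y)]$ the *window* at $y$. By A3, $K\le K(0)$ and $K(0)\ge1/2$. By A1, $f$ is bounded and tends to $0$ at $a_F$ and $b_F$.

Comparison with an integral gives, for $\lambda>1$ and $u,t>0$,

$$\sum_{j\ge0}\lambda^{ju}\exp(-t\lambda^j)\le L(\lambda,u)\,t^{-u}.\tag{8}$$

If $z=y+\rho(y,t)$ is finite, then (1) gives

$$t=F^*([y,z])\le\beta^{-1}\rho(y,t)\,G(z)\sup_{[y,z]}f.\tag{9}$$

Lemmas 1–5 assume A1–A4. The first is a relative-error version of the inverse probability form of $F_n$, for which see He and Yang [6]. Its proof recovers the consistency of $F_n$, which is known from [1].

**Lemma 1.** *The weights $w_{ni}$ are nonincreasing in $Y_i$. For every $b\in(a_F,b_F)$,*

$$\max_{i\le n:\,Y_i\le b}\big|nG(Y_i)w_{ni}/\beta-1\big|\to0\quad a.s.\tag{10}$$

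**Proof.** Put $Z_n=nC_n$. If $Y_i<Y_l$ are consecutive order statistics, then $Z_n(Y_l)\ge Z_n(Y_i)-1$. Hence

$$w_{nl}=w_{ni}\,\frac{Z_n(Y_i)-1}{Z_n(Y_l)}\le w_{ni}.$$

Fix $\eta\in(0,1)$ and let $n_j=\lceil(1+\eta)^j\rceil$. Given $Y_i=y\le b$, the variable $Z_m(y)$ differs by at most one from a $\mathrm{Bin}(m,C(y))$ variable. Also $C(y)\ge\bar F(b)G(y)$. Chernoff's bound gives

$$P\big\{|Z_m(y)-mC(y)|>\eta mC(y)\mid Y_i=y\big\}\le Le^{-cmG(y)},$$

where $L$ is large enough to make the bound trivial when $\eta mC(y)<2$. Integrate over $y\le b$, and sum over $m\in\{n_j,n_{j+1}\}$, $i\le n_{j+1}$ and $j$. By (8), the total is at most

$$L\int\sum_j n_jG\,e^{-cn_jG}\,dF<\infty.$$

Since $Z_n$ is nondecreasing in $n$ and $\eta$ is arbitrary, the Borel–Cantelli lemma yields

$$\max_{i\le n:\,Y_i\le b}|C_n(Y_i)/C(Y_i)-1|\to0\quad a.s.$$

The variables $1(Y_i\le b)/C(Y_i)$ have finite mean $-\log\bar F(b)$, so their maximum over $i\le n$ is $o(n)$ a.s. Thus $\min_{Y_i\le b}Z_n(Y_i)\to\infty$. By (2), the strong law and monotonicity in $y$,

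$$-\log\bar F_n(y)=\frac{1+o(1)}n\sum_{i\le n}\frac{1(Y_i\le y)}{C(Y_i)}\to-\log\bar F(y)$$

uniformly in $y\le b$, a.s. Therefore $w_{ni}\sim\bar F(Y_i)/(nC(Y_i))=\beta/(nG(Y_i))$ uniformly over $Y_i\le b$. ∎

The next lemma is standard.

**Lemma 2.** *Almost surely, uniformly over all intervals $I$,*

$$|F_n^*(I)-F^*(I)|=o\big(F^*(I)+k(n)/n\big).\tag{11}$$

**Proof.** Split the line into $n$ intervals of $F^*$-mass $1/n$. Let $I$ be one of the at most $n^2$ unions of consecutive pieces, and let $\eta\in(0,1)$. By Bernstein's inequality, the left side of (11) exceeds $\eta(F^*(I)+k(n)/n)$ with probability at most $2e^{-\eta^2k(n)/3}$. The union bound is summable in $n$ by A4. Any other interval lies between two such unions, the smaller possibly empty, whose masses differ by at most $2/n$. ∎

Every window contains $k(n)$ or $k(n)+1$ observations. Consequently, almost surely and uniformly in $y$, for large $n$,

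$$F^*(I_n(y))\sim k(n)/n,\qquad R_n(y)\ge ck(n)/n.\tag{12}$$

In particular, a fixed interval of positive $F$-mass is eventually contained in no window.

**Lemma 3.** *For every $a>a_F$, $\sup_{y\ge a}|f_n(y)-f(y)|\to0$ a.s.*

**Proof.** We may take $a<b_F$. Choose $a'$ with $0<F(a')<F(a)$. Eventually all windows at points $y\ge a$ lie in $[a',\infty)$. Then $F(I_n(y))\le F^*(I_n(y))/G(a')\to0$ uniformly.

It follows that the oscillation of $f$ on these windows tends to $0$ uniformly. Indeed, suppose that $f$ varies by at most $\varepsilon$ on intervals of length $\delta$. An interval of $F$-mass less than $\varepsilon\delta$ either has length at most $\delta$, or has $f\le2\varepsilon$ throughout.

Eventually $[a',a]$ contains an observation. By both parts of Lemma 1, all weights in $[a',\infty)$ are then at most $2\beta/(nG(a'))$. With (12), this gives

$$f_n(y)\le L\,F^*(I_n(y))/R_n(y)\le L\,(f(y)+o(1))$$

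uniformly in $y\ge a$. Since $f(y)\to0$ at $b_F$, it remains to treat $a\le y\le b$ for each fixed $b<b_F$.

These windows eventually lie in $[a',b']$ for some $b'<b_F$. Writing $R=R_n(y)$, Lemma 1 gives

$$f_n(y)=\frac{1+o(1)}R\int_{I_n(y)} K\Big(\frac{y-u}R\Big)\frac{\beta}{G(u)}\,dF_n^*(u).$$

The upper level sets of $K$ and $1/G$ are intervals. The integrand is therefore a mixture of indicators of subintervals of $I_n(y)$, with total mixing mass at most $K(0)/G(a')$. By (11) and (12), replacing $F_n^*$ by $F^*$ changes the right side by $o(1)$. Hence

$$f_n(y)=\int K(v)f(y-Rv)\,dv+o(1)=f(y)+o(1)$$

uniformly on $[a,b]$. ∎

For $y>a_F$ and $\varepsilon>0$, define

$$\rho_j(y)=\rho(y,k_j2^{-j-2}),\qquad \sigma_j(y)=2^jG(y)\rho_j(y),\qquad S_\varepsilon(y)=\sum_{j\ge1}2^jG(y)e^{-\varepsilon\sigma_j(y)}.$$

Terms with $\rho_j(y)=\infty$ vanish and will be ignored. By (9),

$$\sigma_j(y)\ge ck_jG(y)\ \text{ always},\qquad \sigma_j(y)\ge ck_j\ \text{ if }G(y+\rho_j(y))\le2G(y).\tag{13}$$

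Since $k_j/j\to\infty$, the terms with $\sigma_j(y)\ge ck_j$ contribute a bounded amount to $S_\varepsilon(y)$.

**Lemma 4.** *If $\int S_\varepsilon\,dF<\infty$ for every $\varepsilon>0$, then $\Delta_n\to0$ a.s.*

**Proof.** Fix $\varepsilon>0$ and choose $a\in(a_F,b_F)$ with $f\le\varepsilon$ on $(-\infty,a]$. Put

$$\mu_j(I)=2^{-j}\sum_{l\le2^{j+1}}\frac{\beta\,1(Y_l\in I,\ Y_l\le a)}{G(Y_l)}.$$

We claim that, almost surely, for all large $j$,

$$\mu_j([Y_i,Y_i+r])\le10\varepsilon r\quad\text{whenever } i\le2^{j+1},\ Y_i\le a,\ r\ge\rho_j(Y_i).\tag{14}$$

Condition on $Y_i=y\le a$ and put $\lambda=2^jG(y)/\beta$. Because $G$ is nondecreasing, $\lambda\mu_j([y,y+r])$ equals $1$ plus a sum of independent variables in $[0,1]$. Their total mean is at most $2\lambda\varepsilon r$. Each such variable $X$ satisfies $Ee^X\le e^{2EX}$, so Markov's inequality gives

$$P\{\mu_j([y,y+r])>5\varepsilon r\mid Y_i=y\}\le e^{1-\lambda\varepsilon r}.$$

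Apply this with $r=m\rho_j(y)$ for $m=1,2,\dots$, and put $x=e^{-\varepsilon\sigma_j(y)}$. The conditional probability of at least one violation is at most $\min\{1,ex/(1-x)\}\le2ex$. Integrating and summing over $i$ and $j$ gives at most $(4e/\beta)\int S_\varepsilon\,dF<\infty$. The Borel–Cantelli lemma now yields (14), after rounding $r$ up to a multiple of $\rho_j(Y_i)$.

Choose $a'$ with $0<F(a')<F(a)$. Let $y\le a'$ and $2^j\le n<2^{j+1}$, with $n$ so large that all these windows lie in $(-\infty,a]$. Let $Y_i$ be the smallest observation in $I_n(y)$, and put $I=[Y_i,Y_i+2R_n(y)]$. This interval contains every observation of the window. By (11),

$$F^*(I)\ge k(n)/(2n)\ge k_j2^{-j-2},$$

so $2R_n(y)\ge\rho_j(Y_i)$. By (10) and (14),

$$f_n(y)\le2K(0)\mu_j(I)/R_n(y)\le40K(0)\varepsilon.$$

Lemma 3 covers $y\ge a'$, and $\varepsilon$ is arbitrary. ∎

For the lower bounds, put

$$B_j(\varepsilon)=\{y>a_F:\ 2^jG(y)\,\rho(y,2k_j2^{-j})\le\varepsilon\}.$$

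**Lemma 5.** *The estimator $f_n$ explodes if*

$$\sum_j2^jF^*(B_j(\varepsilon))=\infty\quad\text{for every }\varepsilon\in(0,1].\tag{15}$$

**Proof.** The events $\{Y_i\in B_j(\varepsilon)\}$, for $2^{j-1}<i\le2^j$ and $j\ge1$, are independent. Their probabilities have infinite sum, so infinitely many occur, a.s.

By (9), $G\le L/k_j$ on $B_j(\varepsilon)$. For a fixed $b\in(a_F,b_F)$, these sets therefore eventually lie in $(-\infty,b]$, where (10) applies. Suppose that $Y_i\in B_j(\varepsilon)$ with $i\le n=2^j$ and $j$ large. Put $r=\rho(Y_i,2k(n)/n)$. By (11), $[Y_i,Y_i+r]$ contains at least $k(n)$ observations, so $R_n(Y_i)\le r$. Keeping one term of (3),

$$f_n(Y_i)\ge\frac{K(0)w_{ni}}r\ge\frac{\beta}{4nG(Y_i)r}\ge\frac\beta{4\varepsilon}.$$

Let $\varepsilon\downarrow0$ along a sequence. ∎

The counterexamples use staircases. An observation just to the left of a steep rise of $G$ has a large weight, while the many observations just to its right make its window short.

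**Lemma 6.** *Assume A1, A3, A4 and $a_F=0$, and let $p>0$. For $m\ge1$, let $x_m,g_m,\varphi_m$ be positive numbers with $x_{m+1}\le x_m/4$ and $g_m\le g_{m-1}/2$, where $g_0=1$. Let $\mathcal J_m$ be a finite set of positive integers with largest element $J_m$. Suppose that*

*(a) $f\ge\varphi_m$ on $[x_m/2,2x_m]$;*

*(b) $2^jg_mx_m\ge1$ for $j\in\mathcal J_m$;*

*(c) $k_{J_m}g_m/(\varphi_mg_{m-1})\to0$;*

*(d) $\sum_m\varphi_m|\mathcal J_m|=\infty$;*

*(e) $\sum_mF(2x_m)g_m^{-p}<\infty$.*

*Then $f_n$ explodes for some $G$ satisfying A2, $(W_p)$ and $b_G<b_F$, which is infinitely differentiable on $(0,\infty)$.*

**Proof.** Put $\tau_m=2^{-J_m}$, so that $\tau_m\le x_m$ by (b). Let $G=0$ on $(-\infty,0]$, $G=g_m$ on $[x_{m+1}+\tau_{m+1},x_m]$, and $G=1$ on $[x_1+\tau_1,\infty)$. Join the levels smoothly and monotonically. Then A2 holds, and $b_G<b_F$ by (a). Since $G\ge g_m$ on $[2x_{m+1},2x_m]$, condition (e) gives $(W_p)$.

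Fix $\varepsilon\in(0,1]$. For $j\in\mathcal J_m$, let $h=\varepsilon2^{-j}/(3g_m)$. By (b), $h\le x_m/3$, and $h\ge\tau_m$ as soon as $3g_m\le\varepsilon$. By (a), (c) and the monotonicity of $k$, for all large $m$,

$$F^*([x_m+h,x_m+2h])\ge g_{m-1}\varphi_mh\ge2k_j2^{-j}.$$

For $y\in[x_m-h,x_m]$ we thus have $\rho(y,2k_j2^{-j})\le3h$ and $G(y)=g_m$. Hence $[x_m-h,x_m]\subset B_j(\varepsilon)$. Moreover,

$$2^jF^*([x_m-h,x_m])\ge2^jg_m\varphi_mh=\varepsilon\varphi_m/3.$$

Intervals belonging to different $m$ are disjoint, so (d) gives (15). ∎

**Proof of Proposition 1.** In case (i), $G\ge G(a_F)>0$ on the support of $F$, so $S_\varepsilon$ is bounded by (13).

In case (ii), the terms with $G(y+\rho_j(y))\le2G(y)$ contribute a bounded amount. For the others, the Lipschitz condition gives $\rho_j(y)\ge cG(y)$, and by (8) they contribute at most $L/G(y)$. Lemma 4 applies in both cases. ∎

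**Proof of Theorem 1.** (i) Here $k_j\ge c2^{j/(1+p)}$. By (13) and (8),

$$S_\varepsilon(y)\le G(y)\sum_j2^j\exp\{-cG(y)2^{j/(1+p)}\}\le L\,G(y)^{-p},$$

and Lemma 4 applies.

(ii) Since $k$ is nondecreasing, $\liminf_jk_j2^{-j/(1+p)}=0$. Starting from $g_0=1$, choose successively $J_m$ with $k_{J_m}\le4^{-m}g_{m-1}2^{J_m/(1+p)}$, and put

$$g_m=2^m2^{-J_m/(1+p)},\quad x_m=2^{-m}2^{-pJ_m/(1+p)},\quad\varphi_m=1/m,\quad\mathcal J_m=\{J_m\}.$$

Taking each $J_m$ large ensures $x_1\le1/4$, $x_{m+1}\le x_m/4$ and $g_m\le g_{m-1}/2$.

Let $f$ vanish on $(-\infty,0]$ and be continuous and nondecreasing on $[0,1/2]$, with $f(x_m/2)=1/m$ and $f(1/2)=1$. This uses mass at most $1/2$. Extend $f$ to a continuous density with compact support.

Conditions (a) and (d) hold, and (b) holds with equality. The ratio in (c) is at most $m2^{-m}$. Finally, $F(2x_m)g_m^{-p}\le2x_mg_m^{-p}=2^{1-m(1+p)}$, which gives (e). Lemma 6 completes the proof. ∎

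**Proof of Theorem 2.** (i) If $\theta<1$, decrease $p$ until $\theta=1$. Then $(W_p)$ still holds, and the condition on $k$ follows from A4. So we may assume $\theta\ge1$ and $k_j\ge cj^\theta$.

Put $\alpha=s/(1+s)$ and $\psi=G^{p\alpha}=G^{1/(1+\theta)}$. Since $F(y)G(y)^{-p}\le\int G^{-p}dF$, condition (4) gives

$$f\le L_0F^\alpha\le L\psi.$$

Let $\delta=\min\{1,1/(2L_0)\}$, and write $z=y+\rho_j(y)$. We divide the terms of $S_\varepsilon(y)$ into three groups.

*First group: $G(z)\le2G(y)$.* These terms have a bounded sum by (13).

*Second group: $\rho_j(y)\ge\delta F(y)^{1-\alpha}$.* By (8), their sum is at most $LF(y)^{\alpha-1}$, which is $F$-integrable.

*Third group: all other terms.* Here $z-y<1$ and $F(z)\le2F(y)$. Indeed, if $F$ first reached $2F(y)$ at some $z'\le z$, then (4) would give

$$F(y)=\int_y^{z'}f\le\rho_j(y)L_0(2F(y))^\alpha<F(y).$$

Thus $f\le L\psi(y)$ on $[y,z]$. Since $G/\psi=\psi^\theta$, (9) gives

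$$\sigma_j(y)\ge c\,j^\theta\psi(y)^\theta/G(z).$$

For $l\ge1$, let $u_l=\min\{u:G(u)=2^{-l}\}$. Take the smallest $l\ge1$ with $2^{-l}\le G(z)$. Then $2G(y)<G(z)\le2^{1-l}$, so $y<u_l\le z$. With $r=u_l-y\in(0,1)$, we also have $\sigma_j(y)\ge2^jG(y)r$. Averaging the two lower bounds for $\sigma_j(y)$, we find that the third group contributes at most $\sum_{l\ge1}Q_l(y)$, where

$$Q_l(y)=1(0<r<1)\sum_j2^jG(y)\exp\big\{-c2^jG(y)r-c2^l(j\psi(y))^\theta\big\},\qquad r=u_l-y.$$

Put $t=\log(1/r)$. The terms with $2^j\le r^{-1/2}$ sum to at most $2^{1-l}r^{-1/2}$. The remaining terms have $j\ge t/2$, so by (8) they sum to at most

$$Lr^{-1}\exp\{-c2^l(t\psi(y))^\theta\}.$$

Write $\psi_l(t)=\psi(u_l-e^{-t})$. Using the boundedness of $f$ for the first part and $f\le L\psi$ for the second, we obtain

$$\int Q_l\,dF\le L2^{-l}+L\int_0^\infty\psi_l(t)\exp\{-c2^l(t\psi_l(t))^\theta\}\,dt.$$

The function $\psi_l$ is continuous and nondecreasing. Hence so is $v(t)=t\psi_l(t)$, and $dv\ge\psi_l(t)\,dt$ as measures. The last integral is therefore at most

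$$\int_0^\infty e^{-c2^lv^\theta}dv=L2^{-l/\theta}.$$

These bounds are summable in $l$, and Lemma 4 applies.

(ii) By translation, take $a_F=0$. Since $k$ is nondecreasing, $\liminf_jk_j/j^\theta=0$. Starting from $g_0=1$, choose successively $J_m$ with $k_{J_m}\le4^{-m}g_{m-1}J_m^\theta$, and put

$$x_m=J_m^{-1/s},\quad g_m=2^mJ_m^{-(1+\theta)},\quad\varphi_m=c_0/J_m,\quad\mathcal J_m=\{j:J_m/2\le j\le J_m\}.$$

Here $c_0>0$ is chosen so that $f\ge c_0x^s$ on $[x/2,2x]$ for all small $x$.

If each $J_m$ is large enough, then $x_m$ and $g_m$ decrease as required, and (a) holds. So does (b), because $2^{J_m/2}$ dominates every power of $J_m$. The ratio in (c) is at most $2^{-m}/c_0$. Each term in (d) is at least $c_0/2$. Since $p(1+\theta)=(1+s)/s$,

$$F(2x_m)g_m^{-p}\le LJ_m^{-(1+s)/s}\,2^{-mp}J_m^{p(1+\theta)}=L2^{-mp},$$

which gives (e). Lemma 6 completes the proof. ∎

**Proof of Theorem 3.** Choose disjoint compact intervals of positive length at most $1$, moving leftwards to $a_F$, on each of which $f$ is positive. If the minimum of $f$ on the $q$th interval is $\phi_q$, cut that interval into $\lceil q/\phi_q\rceil$ equal pieces. Number all the pieces from right to left as $U_1,U_2,\dots$, and let $3\ell_m$ be the length of $U_m$. For a piece of the $q$th interval, put $\varphi_m=\phi_q$ and $\varepsilon_m=1/q$. Then

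$$f\ge\varphi_m\text{ on }U_m,\qquad\varepsilon_m\to0,\qquad\sum_m\varepsilon_m\varphi_m=\infty.$$

Let $g_0=1$. Since $k_j2^{-j}\to0$, we can choose $j_1<j_2<\cdots$ successively so that

$$2k_{j_m}2^{-j_m}\le g_{m-1}\varphi_m\ell_m,\qquad g_m:=\frac{\varepsilon_m2^{-j_m}}{3\ell_m}\le\min\{g_{m-1}/2,\ \ell_{m+1}^{\,m}\}.$$

Set $G=g_m$ on the left third of $U_m$ and $G=g_{m-1}$ on its right third. On the middle third, use a rescaled copy of one fixed increasing smooth transition whose derivatives vanish at both ends. Keep $G$ constant between successive pieces, equal to $1$ to the right of $U_1$, and equal to $0$ for $y\le a_F$.

Then $a_G=a_F$ and $b_G<b_F$. For $m\ge r$, the $r$th derivative of $G$ on $U_{m+1}$ is bounded by $L_rg_m\ell_{m+1}^{-r}\le L_r3^{r-m}$. All derivatives thus tend to $0$ at $a_F$, so $G$ has the stated smoothness.

The right third of $U_m$ has $F^*$-mass at least $2k_{j_m}2^{-j_m}$. Since $2^{j_m}g_m\cdot3\ell_m=\varepsilon_m$, the left third lies in $B_{j_m}(\varepsilon)$ whenever $\varepsilon_m\le\varepsilon$. For those $m$,

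$$2^{j_m}F^*(B_{j_m}(\varepsilon))\ge2^{j_m}g_m\varphi_m\ell_m=\varepsilon_m\varphi_m/3.$$

Thus (15) holds, and Lemma 5 applies. ∎

**Proof of Theorem 4.** Fix $a\in(a_F,a_0)$ and put $t_0=F^*([a,a_0])>0$. By (9), $V_n(y)\ge cG(y)k(n)$. Choose $n_0$ so that, for $n\ge n_0$, both $2k(n)/n\le t_0$ and $V_n>1$ on $(a,\infty)$. Let

$$N(y)=\#\{n\ge n_0:V_n(y)\le1\}.$$

This is finite for $y>a_F$, and (6) is equivalent to $\int N\,dF^*<\infty$.

Let $a_F<y\le a$. Since $fG$ is positive and nondecreasing on $[y,a_0]$, the function $\rho(y,\cdot)$ is increasing and concave on $[0,t_0]$ and vanishes at $0$. Thus

$$\rho(y,t')\le\max(1,t'/t)\,\rho(y,t),\qquad 0<t,t'\le t_0.$$

With $k(n)\asymp n^\gamma$, this gives

$$V_m(y)\le L(m/n)^\gamma V_n(y),\qquad n_0\le m\le n.\tag{16}$$

Suppose that $\int N\,dF^*<\infty$, and put $M=n_0+N(y)$. Some $m\in[n_0,M]$ has $V_m(y)>1$. By (16), for $2^j\ge M$,

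$$\sigma_j(y)\ge V_{2^j}(y)/4\ge c(2^j/M)^\gamma.$$

By (8), $S_\varepsilon(y)\le LG(y)(n_0+N(y))$. On $(a,\infty)$, $S_\varepsilon$ is bounded by (13). Hence $S_\varepsilon$ is $F$-integrable, and Lemma 4 applies.

Suppose instead that $\int N\,dF^*=\infty$. If $N(y)\ge1$, there is an $n\ge\max(n_0,N(y))$ with $V_n(y)\le1$. Given $\varepsilon$, (16) provides $\delta\in(0,1)$, independent of $y$, such that

$$2^jG(y)\rho(y,2k_j2^{-j})\le2V_{2^j}(y)\le\varepsilon\quad\text{for }n_0\le2^j\le\delta N(y).$$

Therefore

$$\sum_j2^j\,1(y\in B_j(\varepsilon))\ge\delta N(y)/2-n_0.$$

Integration against $F^*$ gives (15), and Lemma 5 applies. ∎

**Proof of Theorem 5.** Fix $\varepsilon>0$, and choose $a'<a$ as in the proof of Lemma 4. For $y\le a'$ and large $n$, the window lies in $(-\infty,a]$. Let $z$ be its largest observation. By (11),

$$\frac{k(n)}{2n}\le F^*([y-R_n(y),z])\le\frac{2\varepsilon R_n(y)G(z)}\beta.$$

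With (10), this gives

$$f_n^-(y)\le K(0)(k(n)+1)\,\frac{2\beta}{nG(z)R_n(y)}\le16K(0)\varepsilon.$$

For $y\ge a'$ with $f(y)\le2\varepsilon$, Lemma 3 gives $0\le f_n^-(y)\le f_n(y)\le2\varepsilon+o(1)$ uniformly.

Finally, a neighborhood of fixed radius of $\{f\ge2\varepsilon\}$ lies in $\{f\ge\varepsilon\}$. The latter is a compact subset of $(a_F,b_F)$, on which $fG$ is bounded away from zero. By (12), $R_n\to0$ uniformly on $\{f\ge2\varepsilon\}$. By (10) and the continuity of $G$, the ratio of the largest to the smallest weight in these windows tends to $1$ uniformly. Hence $f_n^-=(1+o(1))f_n$ there, and Lemma 3 applies again. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Proof of Corollary 1.** The hypotheses of Theorem 4 hold. We estimate the function $N$ of its proof as $y\downarrow0$.

Fix $A>0$ and put $r=Ay^{1+\kappa}$. Since $(y+r)^{-\kappa}=y^{-\kappa}-\kappa A+o(1)$, we have $G(y+r)=G(y)^{e^{-\kappa A}+o(1)}$. Every power of $y$ is $G(y)^{o(1)}$. It follows that

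$$F^*([y,y+r])=G(y)^{e^{-\kappa A}+o(1)}.$$

For the lower bound here, integrate only over $[y+A'y^{1+\kappa},y+r]$ and let $A'\uparrow A$.

Take $n=\lfloor1/(rG(y))\rfloor$, so that $k(n)/n=G(y)^{1-\gamma+o(1)}$. If $e^{-\kappa A}<1-\gamma$, then $\rho(y,k(n)/n)\le r$ for small $y$. Thus $V_n(y)\le1$, and (16) gives $N(y)\ge cn$. If $e^{-\kappa A}>1-\gamma$, then $\rho(y,k(n)/n)\ge r$ for small $y$. Thus $V_n(y)\ge1/2$, and (16) gives $N(y)\le Ln$.

Using one value of $A$ of each kind, we get $N(y)\asymp y^{-1-\kappa}/G(y)$ as $y\downarrow0$. Also $N$ is bounded on $[y_0,\infty)$ for each $y_0>0$. Therefore $\int N\,dF^*$ is finite exactly when $\int_0^1y^{s-1-\kappa}dy$ is finite, that is, when $\kappa<s$. ∎
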